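\documentclass[10pt]{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Mv}{\mathbf M}
\newcommand{\Nv}{\mathbf N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Sharp Minimax Testing of Composite Hypotheses\\ from a Differentially Private Release of a Contingency Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private contingency table is usually released once, and analysts choose their hypotheses afterwards. We find the best release for this purpose under $\mu$-Gaussian differential privacy (GDP). The table has $p$ cells and $n$ records, and the analyst may test any linear hypothesis with $r$ degrees of freedom and $m=p-1-r$ nuisance parameters. For local alternatives near the uniform distribution, as $n\to\infty$ and then $p\to\infty$, the minimax sum of the two error probabilities over \emph{all} $\mu$-GDP mechanisms and all tests is
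\[
2\Phi\Big(-\frac{\tau}{2v}\Big)+o(1),\qquad v^2=2r\Big(1+2\omega+\frac{m}{p-1}\,\omega^2\Big),\qquad \omega=\frac{2p}{n\mu^2},
\]
provided $r\to\infty$ and $n\mu^2/\log p\to\infty$. Here $\tau$ is the noncentrality parameter. One mechanism attains this value for every $m$: the rank-deficient Gaussian mechanism, accompanied by a private report of its realized squared error. The Gaussian mechanism alone, with any post-processing, is asymptotically optimal when $r=o(p)$, and has efficiency tending to zero when $m=o(p)$ and $\omega\to\infty$. We also prove a finite-sample result. For distributions with cell probabilities at most $2/p$, a release that supports tests of all linear hypotheses at separation $\rho$ exists if and only if $n$ is at least of order $\sqrt p/\rho^2+p^{3/4}/(\rho\mu)$. Thus the $p^{3/4}$ barrier, known for the $\chi^2$ statistic on noisy counts, holds for every private release once composite hypotheses are allowed.
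\end{abstract}

\section{Introduction}

Statistical agencies publish contingency tables without knowing what will be asked of them. One user tests goodness of fit to a reference population, another tests the homogeneity of two groups of cells, and a third checks a model for some margins. Under differential privacy \citep{dwork2006}, all of them work from the same randomized output. It is therefore important to know which output leaves them the most power.

Let $S=(x_1,\dots,x_n)$ be a random sample from a distribution $\pi$ on $p$ cells, and let $\theta(S)\in\Real^p$ be its table of counts. \citet{kim2022} studied the release of $\theta(S)$ under Gaussian differential privacy (GDP). They proposed the rank-deficient Gaussian mechanism
\begin{equation}\label{eq:Mr}
\Mv_{\rm r}(S)=\theta(S)+\xi,\qquad \xi\sim N_p(0,\sigma^2P),\qquad P=I_p-\tfrac1p\mathbf 1\mathbf 1^\top,
\end{equation}
which is $\mu$-GDP for $\sigma=\sqrt2/\mu$, and improved it by James--Stein shrinkage. They then compared several Gaussian and Laplace mechanisms through the simulated power of goodness-of-fit and homogeneity tests. This leaves open how much power is attainable by an arbitrary $\mu$-GDP mechanism, whose output need not be a table at all.

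In this work, we answer that question for linear hypotheses chosen after the release. Suppose the hypothesis has $r$ degrees of freedom and $m$ nuisance parameters. Put $d=p-1=r+m$, $\gamma=m/d$ and $\omega=2p/(n\mu^2)$. The number $\omega$ is the ratio of the privacy noise variance in \eqref{eq:Mr} to the sampling variance. Without privacy, an alternative is detectable when its noncentrality parameter is large compared with $\sqrt{2r}$. We show that under $\mu$-GDP the variance $2r$ is replaced, with the exact constant, by
\begin{equation}\label{eq:v}
v^2=2r\,(1+2\omega+\gamma\omega^2).
\end{equation}

First, in Section~\ref{sec:upper}, we attain \eqref{eq:v} by publishing one number along with \eqref{eq:Mr}, a noisy value of the realized loss $\|\xi\|^2$. It uses a vanishing share of the privacy budget and serves the analyst as a control variate. The mechanism does not depend on $m$.

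Second, in Section~\ref{sec:lower}, we prove our main result, that no $\mu$-GDP mechanism improves on \eqref{eq:v}. We join the null to the alternative by a heat flow and express the derivative of the power along the flow in three ways. The three expressions are asymptotically independent, and each accounts for one term of \eqref{eq:v}.

In Section~\ref{sec:comparison}, we show that the noisy table alone gives the variance $2r(1+\omega)^2$, however it is post-processed. This determines exactly when the mechanisms in current use are optimal. We also give a result with no asymptotics: when all linear hypotheses must be testable, the optimal sample size grows as $p^{3/4}$, and the noisy table attains this order.

Tests based on noisy tables were developed by \citet{gaboardi2016}, \citet{wang2017} and \citet{kifer2017}, in each case for a given mechanism. \citet{cai2017} observed that the variance of a $\chi^2$ statistic on noisy counts calls for a sample of order $p^{3/4}$. That barrier can be avoided in other settings. Order $\sqrt p$ suffices when the curator knows the simple null hypothesis \citep{cai2017,acharya2018,aliakbarpour2018}, and \citet{amin2020} test uniformity with order $p^{2/3}$ samples by merging cells at random before adding noise. Recent optimality results for private tests, such as \citet{chen2026} and \citet{kimI2026}, also design the mechanism for the testing problem. Optimality of Gaussian noise for \emph{estimation} is studied by \citet{dong2021}, \citet{nikolov2023} and \citet{wei2026}.

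Several of our tools have precedents. Private queries about the error of an earlier release appear in \citet{steinke2016} and \citet{barrientos2018}. That privacy limits the information about independent inputs goes back to \citet{mcgregor2010}. The second of our three expressions is an infinitesimal analogue of the method of \citet{hadar2019} for estimating correlations under communication constraints. The finite-sample lower bound uses the hidden matching theorem of \citet{gavinsky2008}.

Section~\ref{sec:setup} states the problem. Common hypotheses on contingency tables are treated in Section~\ref{sec:app}, and limitations are discussed in Section~\ref{sec:disc}. All proofs are in the Appendix.

\subsection{Hypothesis testing from a private release}\label{sec:setup}

Two data sets of size $n$ are neighbors if they differ in one record. A mechanism $\Mv$ is $\mu$-GDP \citep{dong2022} if, for all neighbors $S,S'$, every level-$\alpha$ test of $\Mv(S)$ against $\Mv(S')$ has type II error at least $\Phi(\Phi^{-1}(1-\alpha)-\mu)$. Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density. The output may lie in any standard Borel space.

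A \emph{linear hypothesis} is an affine subspace $H$ of $\{\pi\in\Real^p:\mathbf 1^\top\pi=1\}$. Its dimension is $m$, and $r=d-m$. A \emph{test} is a measurable function $\phi(y,H)\in[0,1]$, the probability of rejecting $H$ when the output is $y$. The test may depend on $H$, but the mechanism may not. We measure separation by $p\dist^2(\pi,H)$, with $\dist$ the Euclidean distance. Near the uniform distribution $u=\mathbf 1/p$, this is the $\chi^2$ distance to first order.

\begin{defn}
For a set $\Pi$ of distributions and $\rho>0$, the risk of $(\Mv,\phi)$ is
\begin{equation}\label{eq:risk}
\sup_{H}\Big\{\sup_{\pi\in\Pi\cap H}\E_\pi\phi(\Mv(S),H)+\sup_{\pi\in\Pi:\ p\dist^2(\pi,H)\ge\rho^2}\E_\pi[1-\phi(\Mv(S),H)]\Big\},
\end{equation}
where a supremum over the empty set is zero.
\end{defn}

Except in Section~\ref{sec:finite}, we use the classical local asymptotics for $\chi^2$ tests, with $\mu$ scaled so that privacy noise and sampling noise both remain in the limit. For fixed $p$, $m$, $B>0$ and $\tau>0$, let
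\[
\mu^2=B/n,\qquad \rho^2=\tau/n,\qquad \Pi=\Pi_n=\{\pi:\|\pi-u\|\le n^{-1/3}\}.
\]
Write $\Rc_n(\Mv,\phi)$ for \eqref{eq:risk} with $H$ ranging over hypotheses of dimension $m$. Note that $\omega=2p/B$. We first let $n\to\infty$, and then let $p\to\infty$ with $m$, $B$ and $\tau$ depending on $p$. Neither $\omega$ nor $\gamma$ is required to converge, and $\omega$ may tend to $0$ or $\infty$. We also write
\[
b=d/\omega\sim B/2,\qquad \Ec=\{x\in\Real^p:\mathbf 1^\top x=0\}.
\]

\section{Improving the Gaussian mechanism by reporting its loss}\label{sec:upper}

Let $Q$ be the orthogonal projection onto the $r$-dimensional subspace of $\Ec$ normal to $H$. The natural statistic $\dist^2(\Mv_{\rm r}(S),nH)$ contains the term $\|Q\xi\|^2$, which carries no information about $\pi$ and dominates the variance when $\omega$ is large. The curator does not know $Q$, but can publish $\|\xi\|^2$, which is correlated with $\|Q\xi\|^2$ for every $Q$.

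\begin{defn}
Let $\eta=\min\{1/2,(\log p/(n\mu^2))^{1/4}\}$, $\sigma^2=2/\{(1-\eta^2)\mu^2\}$ and $c=2\sigma\sqrt{\log p}$. The \emph{loss-reporting Gaussian mechanism} is $\Mv_{\rm LR}(S)=(\tilde\theta,\Lambda)$, where
\[
\tilde\theta=\theta(S)+N_p(0,\sigma^2P),\qquad
\Lambda=\sum_{i=1}^p\min\{(\tilde\theta_i-\theta_i(S))^2,c^2\}+N\Big(0,\frac{16c^2}{\eta^2\mu^2}\Big).
\]
\end{defn}

The first component is $\mu\sqrt{1-\eta^2}$-GDP. For fixed $\tilde\theta$, replacing a record changes the sum in $\Lambda$ by at most $4c$, so the second component is $\eta\mu$-GDP. By adaptive composition, $\Mv_{\rm LR}$ is $\mu$-GDP for every $n$ and $p$. Given $H$, the analyst computes
\[
T=\frac pn\Big\{\dist^2(\tilde\theta,nH)-\frac rd\,\Lambda\Big\}.
\]
For $x\in\Real$, let $\phi_x$ be the test that rejects when $T>r+xv$.

\begin{thm}\label{thm:upper}
Suppose that $r\to\infty$, $B/\log p\to\infty$ and $\tau/v\to\lambda\in(0,\infty)$. Uniformly over the hypotheses and distributions in \eqref{eq:risk}, the test $\phi_x$ has asymptotic level $1-\Phi(x)$ and asymptotic power at least $\Phi(\lambda-x)$. In particular,
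\[
\limsup_{p\to\infty}\ \limsup_{n\to\infty}\ \Rc_n(\Mv_{\rm LR},\phi_{\lambda/2})\le2\Phi(-\lambda/2).
\]
\end{thm}

The three terms of \eqref{eq:v} are the variances of the squared sampling error, of the cross term between sampling error and noise, and of the part of $\|Q\xi\|^2$ that $\|\xi\|^2$ does not explain.

\section{A lower bound for all $\mu$-GDP mechanisms}\label{sec:lower}

One might hope to reduce the variance further by reporting more about the noise, by using non-Gaussian noise, or by releasing a sketch in place of a table. None of these helps.

\begin{thm}\label{thm:lower}
Suppose that $r\to\infty$, $B\to\infty$ and $\tau/v\to\lambda\in(0,\infty)$. Then
\[
\liminf_{p\to\infty}\ \liminf_{n\to\infty}\ \inf_{\Mv,\phi}\Rc_n(\Mv,\phi)\ge2\Phi(-\lambda/2),
\]
where the infimum is over all $\mu$-GDP mechanisms and all tests.
\end{thm}

The mechanisms in Theorem~\ref{thm:lower} may depend on $m$ and $\tau$. Hence, under the conditions of Theorem~\ref{thm:upper}, the minimax risk tends to $2\Phi(-\lambda/2)$, and $\Mv_{\rm LR}$ attains it without knowing either.

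The proof has two parts. Let $X$ be a Gaussian vector in $\Ec$, let $Y$ be jointly distributed with $X$, and let $W_t$ be an independent standard Brownian motion in $\Ec$. Put $X_t=X+W_t$, let $f_t(\cdot\mid y)$ be the conditional density of $X_t$ given $Y=y$, and define
\begin{equation}\label{eq:score}
U_t=\nabla\log f_t(X_t\mid Y),\qquad D_t=\nabla^2\log f_t(X_t\mid Y),\qquad J(t)=\E\|U_t\|^2.
\end{equation}
Here $X$ represents the standardized table and $Y$ the release. The first part converts privacy into a bound on the Fisher information $J$. For $h\in\Ec$, write $\pi_h=u+h/\sqrt{np}$.

\begin{lem}\label{lem:reduction}
Fix $p$ and $B$, and let $\Mv_n$ be $\sqrt{B/n}$-GDP for each $n$. There are randomized maps $\Nv_n$ on $\Ec$ with the following properties.
\begin{itemize}
\item[(i)] Fix $h\in\Ec$, let $G$ be standard normal in $\Ec$, and let $S$ be a sample from $\pi_h$. The total variation distance between $\Nv_n(h+G)$ and $\Mv_n(S)$ tends to zero.
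\item[(ii)] Fix $A,\delta>0$. If $X\sim N(0,A^2P)$ and $Y=\Nv_n(X)$, then $\limsup_nJ(\delta)\le b+d/A^2$.
\end{itemize}
\end{lem}

For the second part, let $V$ be a uniformly distributed $m$-dimensional subspace of $\Ec$, independent of everything else. We give the analyst the hypothesis $\pi_{X_t}+V$. When $A$ is large, $X$ is nearly $N(X_t,tP)$ given $X_t$. Thus $t=1$ corresponds to a true hypothesis, and $t=1+\kappa$ to a false one with noncentrality close to $\kappa r$.

\begin{prop}\label{prop:core}
Fix $\delta\in(0,1/3)$. Suppose that $r\to\infty$, $b\to\infty$ and $\kappa r/v\to\lambda'\in(0,\infty)$. Then
\[
\E\psi(Y,V,X_{1+\kappa})-\E\psi(Y,V,X_1)\le2\Phi\Big(\frac{\lambda'}{2(1-3\delta)}\Big)-1+o(1),
\]
uniformly over all $(X,Y)$ with $J(\delta)\le b+1$ and all measurable $\psi\in[0,1]$ such that $\psi(y,V,x+x')=\psi(y,V,x)$ for $x'\in V$.
\end{prop}

The nuisance parameters enter as follows. The derivative of $\E\psi$ in $t$ involves the Laplacian of $f_t$. Since $\psi$ is constant along $V$, the Laplacian along $V$ contributes nothing. Since $V$ is random, the Laplacian along $V$ is close to $\gamma$ times the full Laplacian. Only the small difference between the two is visible to the analyst.

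\begin{remark}\label{rem:center}
When $m/B\to\infty$, the uniform center plays no role. Let $\Pi_n$ be centered at $\pi^*$, where $c_1\le p\pi_i^*\le c_2$ for fixed $c_1,c_2>0$, and let $\Sigma=p\{\operatorname{diag}(\pi^*)-\pi^*\pi^{*\top}\}$. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with the same $v$, if $\phi_x$ rejects when $T>\tr(Q\Sigma)+xv$.
\end{remark}

\section{Comparison with the Gaussian mechanism}\label{sec:comparison}

\subsection{Relative efficiency}

The ordinary Gaussian mechanism, and the James--Stein and truncated Gaussian mechanisms of \citet{kim2022}, are randomized functions of $\Mv_{\rm r}(S)$. The next result therefore bounds the risk of all of them from below.

\begin{prop}\label{prop:table}
Let $\Mv_{\rm r}$ have $\sigma=\sqrt2/\mu$, and put $v_0^2=2r(1+\omega)^2$. Suppose that $r\to\infty$ and $\tau/v_0\to\lambda\in(0,\infty)$. Then the upper and lower limits of $\inf_\phi\Rc_n(\Mv_{\rm r},\phi)$ as $n\to\infty$ both tend to $2\Phi(-\lambda/2)$.
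\end{prop}

The efficiency of the Gaussian mechanism relative to the best release is thus
\begin{equation}\label{eq:RE}
{\rm RE}=\frac{v^2}{v_0^2}=1-\frac rd\Big(\frac{\omega}{1+\omega}\Big)^2.
\end{equation}
Under the conditions of Theorem~\ref{thm:upper}, $\Mv_{\rm r}$ is asymptotically minimax if and only if ${\rm RE}\to1$. This holds at every privacy level when $r=o(p)$. If instead $m=o(p)$ and $\omega\to\infty$, then ${\rm RE}\to0$. In that case, for $v\ll\tau\ll v_0$, the optimal risk tends to $0$ with the loss report and to $1$ without it.

\subsection{Finite sample sizes}\label{sec:finite}

If $m$ is a fixed fraction of $p$, then \eqref{eq:RE} is bounded away from zero. This suggests that the noisy table is optimal up to constants when the analyst is unrestricted. The following theorem confirms this, including for sparse tables with $n\ll p$ and for fixed $\mu$.

\begin{thm}\label{thm:finite}
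In \eqref{eq:risk}, let $\Pi=\{\pi:\max_i\pi_i\le2/p\}$, and let $H$ range over linear hypotheses of all dimensions. There are absolute constants $c_*,C_*,p_*>0$ such that the following holds for $p\ge p_*$, $0<\rho\le1/4$ and $0<\mu\le1$. Put
\[
n_*=\frac{\sqrt p}{\rho^2}+\frac{p^{3/4}}{\rho\mu}.
\]
\begin{itemize}
\item[(i)] If $n\ge C_*n_*$, some test based on $\Mv_{\rm r}$ has risk at most $1/3$.
\item[(ii)] If $n\le c_*n_*$, every test based on any $\mu$-GDP mechanism has risk at least $2/3$.
\end{itemize}
\end{thm}

The hypotheses that force the second term are homogeneity hypotheses. Each arranges some of the cells in two rows and states that the rows are equal.

\section{Applications to contingency table analysis}\label{sec:app}

Independence and homogeneity are smooth models passing through $u$. Inside $\Pi_n$, such a model lies within $O(n^{-2/3})=o(n^{-1/2})$ of its tangent space at $u$. The test $\phi_x$ for the tangent space therefore has the level and power given in Theorem~\ref{thm:upper}. Table~\ref{tab} lists the resulting variances, all obtained from the same release.

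\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Hypothesis & $m$ & $v^2/(2r)$ & RE when $\omega\to\infty$\\
\hline
Goodness of fit & $0$ & $1+2\omega$ & $0$\\
Independence, $\sqrt p\times\sqrt p$ table & $2\sqrt p-2$ & $1+2\omega+2\omega^2/\sqrt p$ & $0$\\
Homogeneity, $2\times(p/2)$ table & $p/2$ & $1+2\omega+\omega^2/2$ & $1/2$\\
Specified margin with $o(p)$ cells & $p-o(p)$ & $(1+\omega)^2$ & $1$\\
\hline
\end{tabular}
\caption{Variance inflation under $\Mv_{\rm LR}$, up to a factor $1+o(1)$, and the limiting efficiency of the noisy table alone.}\label{tab}
\end{table}

The results also give a rule for the sample size in the asymptotic regime of Section~\ref{sec:setup}. Both error probabilities can be held at $\alpha<1/2$ when $n\rho^2\sim2\Phi^{-1}(1-\alpha)\,v$, and no release achieves this with a smaller constant. Solving for $n$ gives the order
\[
\frac{\sqrt r}{\rho^2}+\frac{(rp)^{1/3}}{\rho^{4/3}\mu^{2/3}}+\frac{(rmp)^{1/4}}{\rho\mu}.
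\]
Without privacy, nuisance parameters matter only through the degrees of freedom. With privacy they have a cost of their own, which dominates once $m\gg n\mu^2$.

\section{Discussion}\label{sec:disc}

We have identified a mechanism that is asymptotically minimax for testing linear hypotheses chosen after the release, simultaneously for all numbers of nuisance parameters. The lower bounds use privacy only through \eqref{eq:div} below. All results therefore hold as well for $(\mu^2/2)$-zero-concentrated differential privacy \citep{bun2016}.

The lower bounds concern a curator who must serve all hypotheses of a given dimension. A curator who knows the hypothesis can do better. The exact constant is proved for the sum of the two error probabilities and in an iterated limit. Outside the case of Remark~\ref{rem:center}, it is proved only near the uniform distribution. We do not know the exact constant for strongly unbalanced or sparse tables, or for bounded $r$.

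\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2018)]{acharya2018}
Acharya, J., Sun, Z., and Zhang, H. (2018), ``Differentially private testing of identity and closeness of discrete distributions,'' \textit{Advances in Neural Information Processing Systems}, 31.

\bibitem[Aliakbarpour et~al.(2017)]{aliakbarpour2018}
Aliakbarpour, M., Diakonikolas, I., and Rubinfeld, R. (2017), ``Differentially private identity and closeness testing of discrete distributions,'' arXiv:1707.05497.

\bibitem[Amin et~al.(2020)]{amin2020}
Amin, K., Joseph, M., and Mao, J. (2020), ``Pan-private uniformity testing,'' in \textit{Conference on Learning Theory}.

\bibitem[Barrientos et~al.(2018)]{barrientos2018}
Barrientos, A.~F., Bolton, A., Balmat, T., Reiter, J.~P., et~al. (2018), ``Providing access to confidential research data through synthesis and verification,'' \textit{The Annals of Applied Statistics}, 12.

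\bibitem[Bun and Steinke(2016)]{bun2016}
Bun, M. and Steinke, T. (2016), ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \textit{Theory of Cryptography Conference}.

\bibitem[Cai et~al.(2017)]{cai2017}
Cai, B., Daskalakis, C., and Kamath, G. (2017), ``Priv'IT: Private and sample efficient identity testing,'' in \textit{International Conference on Machine Learning}.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y.-W., Pasupathy, R., and Awan, J. (2026), ``Near-optimal private tests for simple and MLR hypotheses,'' arXiv:2601.21959.

\bibitem[Dong et~al.(2022)]{dong2022}
Dong, J., Roth, A., and Su, W.~J. (2022), ``Gaussian differential privacy,'' \textit{Journal of the Royal Statistical Society: Series B}, 84, 3--37.

\bibitem[Dong et~al.(2021)]{dong2021}
Dong, J., Su, W.~J., and Zhang, L. (2021), ``A central limit theorem for differentially private query answering,'' \textit{Advances in Neural Information Processing Systems}, 34.

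\bibitem[Dwork et~al.(2006)]{dwork2006}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006), ``Calibrating noise to sensitivity in private data analysis,'' in \textit{Theory of Cryptography Conference}.

\bibitem[Gaboardi et~al.(2016)]{gaboardi2016}
Gaboardi, M., Lim, H., Rogers, R., and Vadhan, S. (2016), ``Differentially private chi-squared hypothesis testing: Goodness of fit and independence testing,'' in \textit{International Conference on Machine Learning}.

\bibitem[Gavinsky et~al.(2008)]{gavinsky2008}
Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de~Wolf, R. (2008), ``Exponential separation for one-way quantum communication complexity, with applications to cryptography,'' \textit{SIAM Journal on Computing}, 38.

\bibitem[Hadar et~al.(2019)]{hadar2019}
Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019), ``Communication complexity of estimating correlations,'' in \textit{ACM Symposium on Theory of Computing}.

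\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Y.~I. and Suslina, I.~A. (2003), \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.

\bibitem[Kifer and Rogers(2017)]{kifer2017}
Kifer, D. and Rogers, R. (2017), ``A new class of private chi-square tests,'' in \textit{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Kim(2026)]{kimI2026}
Kim, I. (2026), ``Sharp minimax rates for smooth two-sample testing under central differential privacy,'' arXiv:2607.23974.

\bibitem[Kim et~al.(2022)]{kim2022}
Kim, M., Lee, J., Kwak, S.~W., and Jung, S. (2022), ``Differentially private multivariate statistics with an application to contingency table analysis,'' arXiv:2211.15019.

\bibitem[McGregor et~al.(2010)]{mcgregor2010}
McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010), ``The limits of two-party differential privacy,'' in \textit{IEEE Symposium on Foundations of Computer Science}.

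\bibitem[Nikolov and Tang(2023)]{nikolov2023}
Nikolov, A. and Tang, H. (2023), ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850.

\bibitem[Paninski(2008)]{paninski2008}
Paninski, L. (2008), ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \textit{IEEE Transactions on Information Theory}, 54.

\bibitem[Steinke and Ullman(2016)]{steinke2016}
Steinke, T. and Ullman, J. (2016), ``Between pure and approximate differential privacy,'' \textit{Journal of Privacy and Confidentiality}, 7.

\bibitem[Villani(2000)]{villani2000}
Villani, C. (2000), ``A short proof of the `concavity of entropy power','' \textit{IEEE Transactions on Information Theory}, 46.

\bibitem[Wang et~al.(2017)]{wang2017}
Wang, Y., Lee, J., and Kifer, D. (2017), ``Revisiting differentially private hypothesis tests for categorical data,'' arXiv:1511.03376.

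\bibitem[Wei et~al.(2026)]{wei2026}
Wei, Y., Bienstock, A., and Polychroniadou, A. (2026), ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' arXiv:2606.08681.

\end{thebibliography}

\appendix

\section{Technical tools}

\paragraph{Privacy.} If $\Mv$ is $\mu$-GDP and $S,S'$ differ in at most $k$ records, then $\Mv(S)$ and $\Mv(S')$ are images of $N(0,1)$ and $N(k\mu,1)$ under a common randomized map \citep{dong2022}. Hence
\begin{equation}\label{eq:div}
\KL(\Mv(S)\,\|\,\Mv(S'))\le k^2\mu^2/2,\qquad \chi^2(\Mv(S)\,\|\,\Mv(S'))\le e^{k^2\mu^2}-1.
\end{equation}
By joint convexity, \eqref{eq:div} also holds for random data sets that can be coupled to differ in at most $k$ records.

\paragraph{Heat flow.} The densities in \eqref{eq:score} satisfy $\partial_tf_t=\frac12\Delta f_t$. For $t>0$ they are positive and smooth, with integrable derivatives. For $0<s<t$,
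\begin{equation}\label{eq:heat}
U_t=\E[U_s\mid X_t,Y],\qquad J(s)-J(t)=\int_s^t\E\|D_{t'}\|_F^2\,dt'.
\end{equation}
The first identity says that gradients commute with convolution. It holds also for $s=0$ if the conditional density of $X$ is smooth with finite Fisher information. The second is the standard formula for the dissipation of Fisher information \citep[see][]{villani2000}, averaged over $Y$.

\paragraph{Random projections.} Let $Q$ be a uniformly distributed orthogonal projection of rank $r=d-m$ in $\Real^d$, $d\ge2$. For symmetric $D$, the variable $\tr(QD)$ has mean $(r/d)\tr D$, and
\begin{equation}\label{eq:haar}
\Var\tr(QD)=\frac{2rm}{d(d-1)(d+2)}\Big\{\|D\|_F^2-\frac{(\tr D)^2}{d}\Big\}\le\frac{2rm}{d^3}\|D\|_F^2.
\end{equation}
Indeed, the variance is an orthogonally invariant quadratic form that vanishes at $D=I$. Its constant is determined by $\|Qe\|^2\sim{\rm Beta}(r/2,m/2)$ for a unit vector $e$.

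\paragraph{A differential inequality.} Let $\mathcal I=\varphi\circ\Phi^{-1}$, a concave function on $[0,1]$. If $N$ is standard normal and $\psi\in[0,1]$ is any random variable, the Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\E[\psi N]\le\mathcal I(\E\psi).
\end{equation}

\begin{lem}\label{lem:ode}
Let $a:[0,1]\to[0,1]$ be continuously differentiable with $a'\le\beta\,\mathcal I(a)+\epsilon$, where $\beta,\epsilon\ge0$. Then $a(1)-a(0)\le2\Phi(\beta/2)-1+\epsilon$.
\end{lem}

\begin{proof}
We may assume $a(1)>a(0)$. Let $g(q)=\min\{1,\varphi(\beta/2)/\mathcal I(q)\}$. Then
\[
\int_{a(0)}^{a(1)}g=\int_0^1g(a)\,a'\le\beta\varphi(\beta/2)+\epsilon.
\]
Substituting $q=\Phi(x)$ gives $\int_0^1(1-g)=2\Phi(\beta/2)-1-\beta\varphi(\beta/2)$. Adding the two proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
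We first note that
\begin{equation}\label{eq:small}
1+\omega=o(v).
\end{equation}
We have $v^2\ge2r\to\infty$. If $r\ge d/2$, then $v^2\ge2d\omega=2b\omega^2$. Otherwise $\gamma\ge1/2$ and $v^2\ge r\omega^2$. This proves \eqref{eq:small}.

Take $\pi_0\in H$ and put
\[
h=\sqrt{np}\,Q(\pi-\pi_0),\qquad g=\sqrt{p/n}\,Q(\theta(S)-n\pi),\qquad z=\sqrt{p/n}\,(\tilde\theta-\theta(S)).
\]
Then $z\sim N(0,\omega'P)$ with $\omega'=\omega/(1-\eta^2)\sim\omega$. Under the null $h=0$, and under the alternative $\|h\|^2\ge\tau$. Outside an event of probability at most $2/p$, no term of $\Lambda$ is truncated, and $T$ equals
\[
T^\circ=\|h+g+Qz\|^2-(r/d)\|z\|^2-\zeta.
\]
Here $\zeta$ is a centered normal variable with standard deviation at most $6(r/d)\omega'\sqrt{\log p}/\eta$. Since $v^2\ge4r\omega$, we have $\Var(\zeta)/v^2=O(\log p/(b\eta^2))\to0$.

Fix $p$, and take any sequence of hypotheses and of distributions in $\Pi_n$. Along a subsequence, $Q$ converges, and either $h$ converges or $\|h\|\to\infty$. In the latter case $T^\circ\to\infty$ in probability. In the former, the central limit theorem lets us replace $g$ by a $N(0,Q)$ vector independent of $z$. It therefore suffices to study this Gaussian model as $p\to\infty$, uniformly in $h$.

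Since $r/d=1-\gamma$,
\begin{equation}\label{eq:decomp}
\begin{split}
T^\circ-r-\|h\|^2={}&(\|g\|^2-r)+2\langle g,z\rangle+\{\gamma\|Qz\|^2-(1-\gamma)\|(P-Q)z\|^2\}\\
&+2\langle h,g+z\rangle-\zeta.
\end{split}
\end{equation}
The fourth term has variance $4\|h\|^2(1+\omega')$, so it is $o_P(v+\|h\|^2)$ by \eqref{eq:small}. By rotation invariance, the first three terms have the joint law of
\[
\|g\|^2-r,\qquad 2\sqrt{\omega'}\,\|g\|N_1,\qquad \omega'\Big\{\gamma\sum_{i\le r}N_i^2-(1-\gamma)\sum_{r<i\le d}N_i^2\Big\},
\]
where the $N_i$ are standard normal and independent of each other and of $g$. These terms are centered, with variances $2r$, $4r\omega'$ and $2r\gamma\omega'^2$.

Replace $\|g\|$ by $\sqrt r$ in the second term and $N_1^2$ by $1$ in the third. This changes the sum by $O_P(1+\omega)=o_P(v)$ and makes the terms independent. Passing to a subsequence, either $m\to\infty$ or $m$ is bounded. In the first case all three standardized terms are asymptotically normal. In the second, the first two are, and the third has variance $O(r\omega m/b)=o(v^2)$. Thus the sum divided by $v$ tends to $N(0,1)$. The statements on level and power now follow from \eqref{eq:decomp}.
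\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
For $x\in\Ec$, round the first $p-1$ coordinates of $n\pi_x=nu+\sqrt{n/p}\,x$ to the nearest integers, and choose the last coordinate so that the total is $n$. The $\ell_1$ rounding error is at most $p$. If an entry is negative, use a fixed table instead. Let $\Nv_n(x)$ be the output of $\Mv_n$ on a uniformly random ordering of the records of this table.

(i) By the local limit theorem for the multinomial distribution and Scheff\'e's lemma, the table obtained from $h+G$ is within $o(1)$ of ${\rm Multinomial}(n,\pi_h)$ in total variation. A random sample is a uniformly random ordering of its table, so (i) follows.

(ii) Let $e=(e_i-e_j)/\sqrt2$, where $e_i\neq e_j$ are standard basis vectors. Unless a negative entry occurs, the data sets built from $x$ and $x-ge$, $g\in\Real$, can be coupled to differ in at most $|g|\sqrt{n/(2p)}+p$ records. By \eqref{eq:div},
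\begin{equation}\label{eq:klroot}
\KL(\Nv_n(x)\,\|\,\Nv_n(x-ge))\le\tfrac12\big(|g|/\sqrt\omega+p\sqrt{B/n}\big)^2.
\end{equation}
In every case this divergence is at most $nB/2$.

Put $R=X-\E[X\mid X_\delta]$. It is independent of $X_\delta$ and has law $N(0,\delta'P)$ with $\delta'\le\delta$. Since $U_\delta=\E[X-X_\delta\mid X_\delta,Y]/\delta$,
\[
U_\delta=-\frac{X_\delta}{A^2+\delta}+\frac{\E[R\mid X_\delta,Y]}{\delta}.
\]
The two terms are orthogonal in $L^2$, and the first has mean square at most $d/A^2$.

Let $g=\langle R,e\rangle$ and $O=(X_\delta,R-ge)$. Then $g\sim N(0,\delta')$ is independent of $O$, and $X-ge$ is a function of $O$. The conditional mutual information therefore satisfies
\[
I(g;Y\mid O)\le\E\,\KL(\Nv_n(X)\,\|\,\Nv_n(X-ge))\le\frac{\delta}{2\omega}+o(1).
\]
Here we used \eqref{eq:klroot} and the fact that a negative entry has probability exponentially small in $n$. Every law $\nu$ on $\Real$ has squared mean at most $2\delta'\KL(\nu\,\|\,N(0,\delta'))$. Applying this to the law of $g$ given $(O,Y)$, and then Jensen's inequality, we obtain
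\[
\E\big\langle\E[R\mid X_\delta,Y],e\big\rangle^2\le2\delta\,I(g;Y\mid O)\le\delta^2/\omega+o(1).
\]
The average of $ee^\top$ over all pairs $i\ne j$ is $P/d$. Hence $\E\|\E[R\mid X_\delta,Y]\|^2\le\delta^2b+o(1)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Identify $\Ec$ with $\Real^d$, and let $Q$ be the projection onto $V^\perp$. Implied constants depend only on $\delta$ and $\lambda'$. Passing to a subsequence, either $m\to\infty$ or $m$ is bounded. If $m$ is bounded, then $\gamma\omega^2=\omega m/b=o(\omega)$. In that case we replace $\gamma$ by $0$, which changes $v$ by a factor $1+o(1)$, and omit $T_3$ and $\ell_3$ below.

\medskip\noindent\emph{Step 1: revealing the length of the score.}
By \eqref{eq:heat}, there is $s_0\in[\delta,2\delta]$ with $\E\|D_{s_0}\|_F^2\le(b+1)/\delta$. Let $N$ be an independent standard normal variable, and put
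\[
Z=(1+\|U_{s_0}\|^2)^{1/2}+b^{1/4}N,\qquad Y^*=(Y,Z).
\]
Then $\E Z^2\le b+O(\sqrt b)$. For $t\ge s_0$, define $f^*_t$, $U^*_t$ and $D^*_t$ as in \eqref{eq:score}, with $Y^*$ in place of $Y$. By Bayes' formula,
\[
U^*_{s_0}=U_{s_0}+b^{-1/4}N\,\frac{D_{s_0}U_{s_0}}{(1+\|U_{s_0}\|^2)^{1/2}}.
\]
Thus $\|U^*_{s_0}\|\le|Z|+\epsilon_0$, where $\epsilon_0=|N|(b^{1/4}+b^{-1/4}\|D_{s_0}\|_F)$ and $\E\epsilon_0^2=O(\sqrt b)$.

The increments of $W$ after time $s_0$ are independent of $(X_{s_0},Y^*)$, so \eqref{eq:heat} applies to the starred quantities. It gives $s\in[s_0+\delta/2,s_0+\delta]$ such that $U:=U_s^*$ and $D:=D_s^*$ satisfy
\begin{equation}\label{eq:step1}
\E\|U\|^2=O(b),\qquad \E\|D\|_F^2=O(b),\qquad \E(\|U\|-|Z|)_+^2=O(\sqrt b).
\end{equation}
The last bound holds because $\|U\|\le|Z|+\E[\epsilon_0\mid X_s,Y^*]$. Note that $s\le3\delta$.

\medskip\noindent\emph{Step 2: three formulas for the derivative.}
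Condition on $Y^*$, and for $t\ge1$ put
\[
\psi_t=\psi(Y,V,X_t),\qquad a(t)=\E[\psi_t\mid Y^*]=\E_V\int\psi f_t^*.
\]
The integral $\int\psi(Y,V,x)f^*_t(x+x')\,dx$ does not depend on $x'\in V$. Differentiating twice in $x'$ gives
\begin{equation}\label{eq:alongV}
\int\psi\,\tr\{(I-Q)\nabla^2f^*_t\}=0.
\end{equation}
Hence $2a'(t)=\E_V\int\psi\,\tr(Q\nabla^2f^*_t)$.

Let $k$ be the density of $N(0,(t-s)I)$, so that $f_t^*=f_s^**k$, and let $G=(X_t-X_s)/\sqrt{t-s}$. We can place both derivatives on $k$, one on each factor, or both on $f_s^*$. In the last case, we first use \eqref{eq:alongV} to replace $Q$ by $Q-(r/m)(I-Q)=(d/m)\{Q-(r/d)I\}$. This gives $2a'(t)=\E[\psi_tT_j\mid Y^*]$ for $j=1,2,3$, where
\[
T_1=\frac{\|QG\|^2-r}{t-s},\qquad T_2=-\frac{\langle QU,G\rangle}{\sqrt{t-s}},\qquad T_3=\frac dm\tr\Big\{\Big(Q-\frac rdI\Big)(UU^\top+D)\Big\}.
\]

\medskip\noindent\emph{Step 3: combining the formulas.}
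Let $\mathcal F$ be the $\sigma$-field generated by $(X_s,Y^*)$. Then $G$, $Q$ and $\mathcal F$ are independent. Write $U=\sqrt b\,Le$, where $L\ge0$ and $e$ is an $\mathcal F$-measurable unit vector. Define
\[
\ell_1=\frac{\|QG\|^2-r}{\sqrt{2r}},\qquad \ell_2=-\sqrt{\frac dr}\,\langle Qe,G\rangle,\qquad \ell_3=\frac{\|Qe\|^2-r/d}{\sqrt{2rm/d^3}}.
\]
By rotation invariance, the law of $\ell=(\ell_1,\ell_2,\ell_3)$ given $\mathcal F$ depends only on $(r,m)$.

This law tends to $N(0,I_3)$. Indeed, $\|Qe\|^2\sim{\rm Beta}(r/2,m/2)$, so $\ell_3$ is asymptotically standard normal and $(d/r)\|Qe\|^2\to1$ in probability. The pair $(\langle Qe,G\rangle/\|Qe\|,\|QG\|^2)$ is independent of $Q$ and has the law of $(N_1,\sum_{i\le r}N_i^2)$, whose components are asymptotically independent. The second moments of $\ell$ are bounded. Hence the Wasserstein-1 distance $\epsilon_1$ between the law of $\ell$ and $N(0,I_3)$ tends to zero.

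We average the three formulas with the weights
\[
(w_1,w_2,w_3)=\frac{(1,\,2\omega,\,\gamma\omega^2)}{1+2\omega+\gamma\omega^2}.
\]
Put $\lambda_p=\kappa r/v$. Using $b=d/\omega$, direct substitution gives
\[
\frac\kappa2\sum_jw_jT_j=\langle c,\ell\rangle+T_4,\qquad c=\lambda_p\Big(\frac{\sqrt{w_1}}{t-s},\ \frac{\sqrt{w_2}\,L}{\sqrt{t-s}},\ \sqrt{w_3}\,L^2\Big),
\]
where $T_4$ is the contribution of $D$. By \eqref{eq:haar}, $\E[|T_4|\mid\mathcal F]\le\lambda_p\|D\|_F/b$. Since $t-s\ge1-3\delta$, we have $\|c\|\le\beta(L^2)$, where
\[
\beta(x)=\frac{\lambda_p}{1-3\delta}\,(w_1+w_2x+w_3x^2)^{1/2}.
\]
Coupling $\ell$ with a standard normal vector and applying \eqref{eq:NP} conditionally on $\mathcal F$, we get
\[
\E[\psi_t\langle c,\ell\rangle\mid\mathcal F]\le\beta(L^2)\{\mathcal I(\E[\psi_t\mid\mathcal F])+\epsilon_1\}.
\]
Let $\bar L=|Z|/\sqrt b$, which is a function of $Y^*$. Since $\mathcal I$ is concave and bounded by $1$,
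\begin{equation}\label{eq:diffineq}
\kappa\,a'(t)\le\beta(\bar L^2)\,\mathcal I(a(t))+\epsilon(Y^*),\qquad 1\le t\le1+\kappa,
\end{equation}
where
\[
\epsilon(Y^*)=\E\big[\{\beta(L^2)-\beta(\bar L^2)\}_++\epsilon_1\beta(L^2)+\lambda_p\|D\|_F/b\ \big|\ Y^*\big].
\]
The first term in the bracket is $O\{(L-\bar L)_+(1+L+\bar L)\}$, and $\beta(L^2)=O(1+L^2)$. By \eqref{eq:step1} and the Cauchy--Schwarz inequality, $\E\epsilon(Y^*)=O(b^{-1/4}+\epsilon_1)\to0$.

\medskip\noindent\emph{Step 4: integration.}
Lemma~\ref{lem:ode}, applied to \eqref{eq:diffineq} after rescaling time, gives
\[
a(1+\kappa)-a(1)\le2\Phi\{\beta(\bar L^2)/2\}-1+\epsilon(Y^*).
\]
The second derivative of $\beta$ has the sign of $4w_1w_3-w_2^2$, which is nonpositive because $\gamma\le1$. Thus $x\mapsto\Phi\{\beta(x)/2\}$ is concave and increasing on $[0,\infty)$. Moreover, $\E\bar L^2\le1+o(1)$, and $\beta(x)\le x\lambda_p/(1-3\delta)$ for $x\ge1$. Taking expectations and applying Jensen's inequality completes the proof.
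\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\delta\in(0,1/3)$ and put $\kappa=(1+\delta)\tau/r$. For fixed $p$, take any sequence $(\Mv_n,\phi_n)$ of $\mu$-GDP mechanisms and tests. Let $X\sim N(0,A^2P)$ and $Y=\Nv_n(X)$, and put $\psi(y,V,x)=\phi_n(y,\pi_x+V)$. This function is constant along $V$.

Let $h\sim N(0,A^2P)$, and let $G,G'$ be standard normal in $\Ec$, all independent. As $A\to\infty$, the law of $(X_t,X-X_t)$ approaches that of $(X,-W_t)$ in total variation, since given $W_t$ the two differ by a fixed shift of $N(0,A^2P)$. We can therefore choose $A$, depending on $p$, such that $d/A^2\le1/2$ and, for $t\in\{1,1+\kappa\}$, the pair $(X_t,X)$ is within $1/p$ in total variation of
\[
(h,\ h+\sqrt{t-1}\,G'+G).
\]

Now draw the hypothesis $H=\pi_h+V$, and draw the sample from $\pi=\pi_{h+\sqrt{t-1}\,G'}$. This $\pi$ lies in $\Pi_n$ with probability tending to one as $n\to\infty$. By Lemma~\ref{lem:reduction}(i) and dominated convergence, the probability of rejecting $H$ differs from $\E\psi(Y,V,X_t)$ by at most $1/p+o(1)$. The law of $H$ does not depend on $t$. For $t=1$ we have $\pi\in H$, and for $t=1+\kappa$ we have $np\dist^2(\pi,H)\sim\kappa\chi^2_r$. Averaging the expression in \eqref{eq:risk} over $H$ gives, as $n\to\infty$,
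\[
\Rc_n(\Mv_n,\phi_n)\ge1+\E\psi(Y,V,X_1)-\E\psi(Y,V,X_{1+\kappa})-\frac2p-\mathbb P\{(1+\delta)\chi_r^2<r\}-o(1).
\]
By Lemma~\ref{lem:reduction}(ii), $J(\delta)\le b+1$ for large $n$. Proposition~\ref{prop:core}, with $\lambda'=(1+\delta)\lambda$, then bounds the iterated lower limit from below by
\[
2\Phi\Big(-\frac{(1+\delta)\lambda}{2(1-3\delta)}\Big).
\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:center}]
We have $c_1P\preceq\Sigma\preceq c_2P$. The condition $m/B\to\infty$ gives $\gamma\omega\to\infty$, so $v^2\sim2r\gamma\omega^2$.

For the upper bound, $g$ in \eqref{eq:decomp} now has covariance $Q\Sigma Q$. After centering at $\tr(Q\Sigma)$, the first two terms have variance $O(r+r\omega)=o(v^2)$. The other terms are treated as before.

For the lower bound, put $\pi_h=\pi^*+\sqrt{c_1}\,h/\sqrt{np}$. Define $\Nv_n(x)$ by rounding $n\pi_x+\sqrt{n/p}\,G''$, with an independent $G''\sim N(0,\Sigma-c_1P)$. The proof of Lemma~\ref{lem:reduction}, together with convexity of $\KL$, gives that lemma with $\omega/c_1$ in place of $\omega$. The proof of Theorem~\ref{thm:lower} then applies with $\omega/c_1$ and $\tau/c_1$, and these substitutions leave the limit of $\tau/v$ unchanged.
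\end{proof}

\section{Proofs for Section~\ref{sec:comparison}}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
This is the classical calculation for a Gaussian mean \citep{ingster2003}. As in the proof of Theorem~\ref{thm:upper}, the statistic $(p/n)\dist^2(\Mv_{\rm r}(S),nH)$ has the limit law $(1+\omega)\chi_r^2(\|h\|^2/(1+\omega))$. Rejecting above $(1+\omega)r+\tau/2$ gives the upper bound.

For the lower bound, fix $H$ containing $u$. Under $\pi_h$, the vector $\sqrt{p/n}\,(\Mv_{\rm r}(S)-nu)$ converges to $N(h,(1+\omega)P)$. The convergence is in total variation, since a weakly convergent sequence is convolved with a fixed Gaussian law. Take $h\sim N(0,\kappa Q)$ with $\kappa=(1+\delta)\tau/r$, so that $\|h\|^2\ge\tau$ with probability tending to one. The problem becomes that of testing $N(0,(1+\omega)I_r)$ against $N(0,(1+\omega+\kappa)I_r)$. The optimal test thresholds the squared norm, and by the central limit theorem its risk tends to $2\Phi(-(1+\delta)\lambda/2)$. Let $\delta\to0$.
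\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
If $H\cap\Pi$ is empty, reject. Otherwise, let $\pi_0$ be its point nearest to $u$, and put $a_i=Q(e_i-\pi_0)$, so that $\|a_i\|^2\le2$. With $\tilde\theta=\Mv_{\rm r}(S)=\theta(S)+\xi$, define
\begin{align*}
T'&=\|Q(\tilde\theta-n\pi_0)\|^2-r\sigma^2-\sum_i\|a_i\|^2\tilde\theta_i\\
&=\sum_{j\ne l}\langle a_{x_j},a_{x_l}\rangle+2\langle Q(\theta(S)-n\pi_0),\xi\rangle+(\|Q\xi\|^2-r\sigma^2)-\sum_i\|a_i\|^2\xi_i.
\end{align*}
Let $F=n^2\dist^2(\pi,H)$. Then $\E T'=(1-1/n)F$. The covariance of $a_{x_1}$ has operator norm at most $2/p$ and trace at most $1$. The four terms therefore have variances at most
\[
8nF/p+4n^2/p,\qquad4\sigma^2(n+F),\qquad2p\sigma^4,\qquad4p\sigma^2,
\]
the first by the Hoeffding decomposition. Put $F_0=n/\sqrt p+\sqrt p\,\sigma^2$. Since $\sigma^2\ge2$, we get $\Var T'=O(F_0^2+F_0F)$.

Under the null $F=0$, and under the alternative $F\ge n^2\rho^2/p$. Reject when $T'>n^2\rho^2/(4p)$. By Chebyshev's inequality, the risk is at most $1/3$ once $n^2\rho^2/p$ exceeds a large multiple of $F_0$. This holds for $n\ge C_*n_*$.
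\end{proof}

For part (ii), we use the following case of the main technical theorem of \citet{gavinsky2008}. Let $k$ be a multiple of $4$, and let $\mathcal M$ be a uniformly random set of $k/4$ disjoint pairs from $\{1,\dots,k\}$. For $z\in\{\pm1\}^k$, write $z_{\mathcal M}=(z_iz_j)_{\{i,j\}\in\mathcal M}$.

\begin{lem}[\citealp{gavinsky2008}]\label{lem:BHM}
There is an absolute constant $c_0>0$ with the following property. Let $z$ be independent of $\mathcal M$ and uniform on a subset of $\{\pm1\}^k$ of size at least $2^{k-l}$, where $1\le l\le c_0\sqrt k$. Then $(\mathcal M,z_{\mathcal M})$ is within $0.01$ in total variation of $(\mathcal M,w)$, where $w$ is an independent vector of uniform signs.
\end{lem}

For integer $l$, the conclusion extends to every law of $z$ whose atoms are at most $2^{l-k}$, since such a law is a mixture of uniform laws on sets of size $2^{k-l}$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
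Let $k=4\lfloor p/8\rfloor$, and label $2k$ of the cells as $(i,\pm)$, $1\le i\le k$. For $z\in\{\pm1\}^k$, let $\pi^z$ give mass $(1\pm4\rho z_i)/p$ to $(i,\pm)$ and mass $1/p$ to each remaining cell. Then $\pi^z\in\Pi$. Let $z$ be uniform, let $S$ be a sample from $\pi^z$, and put $Y=\Mv(S)$. If $n\le c_*n_*$, at least one of the following cases holds.

\medskip\noindent\emph{Case 1: $n\le2c_*\sqrt p/\rho^2$.}
We use the argument of \citet{paninski2008}, with $H=\{u\}$. We have $p\|\pi^z-u\|^2\ge\rho^2$. With $z'$ an independent copy of $z$, the $\chi^2$ divergence of the law of $S$ from that of a uniform sample is
\[
\E\Big(1+\frac{32\rho^2}{p}\langle z,z'\rangle\Big)^n-1\le\exp\Big\{\frac k2\Big(\frac{32n\rho^2}{p}\Big)^2\Big\}-1.
\]
For small $c_*$, the risk is therefore at least $2/3$.

\medskip\noindent\emph{Case 2: $n\le2c_*p^{3/4}/(\rho\mu)$.}
We first bound $I(z;Y)$. Fix all signs except $z_i$, and put $\epsilon=8\rho/p$. Each record has law $(1-\epsilon)\nu+\epsilon\delta_{(i,z_i)}$, where $\nu$ does not depend on $z_i$. We pass from $z_i=-1$ to $z_i=1$ by changing the law of one record at a time. In one step, the output law changes from $(1-\epsilon)K+\epsilon K_-$ to $(1-\epsilon)K+\epsilon K_+$, where $K$ and $K_\pm$ are the output laws with that record drawn from $\nu$ or set to $(i,\pm)$. By \eqref{eq:div}, $\chi^2(K_\pm\|K)\le e^{\mu^2}-1\le2\mu^2$.

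The Hellinger distance $\|\sqrt f-\sqrt g\|_2$ is at most the square root of the $\chi^2$ divergence. Both mixtures are thus within Hellinger distance $\sqrt2\,\epsilon\mu$ of $K$, and the $n$ steps have total length at most $2\sqrt2\,n\epsilon\mu$. The mutual information between a uniform sign and an observation is at most the squared Hellinger distance between the two conditional laws. Since the signs are independent,
\[
I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})\le8k\,n^2\epsilon^2\mu^2\le\frac{256\,n^2\rho^2\mu^2}{p}\le1024\,c_*^2\sqrt p.
\]

Let $\iota=\log\{2^k\,\mathbb P(z\mid Y)\}$ and $l_0=100\{I(z;Y)+1\}$. Since $\E\iota=I(z;Y)$ and $\E\iota_-\le1$, Markov's inequality gives $\mathbb P(\iota>l_0)\le0.01$. Put $q(y)=\mathbb P(\iota>l_0\mid Y=y)$ and $l=\lceil2l_0\rceil$. If $q(y)\le1/2$, the law of $z$ given $Y=y$ and $\iota\le l_0$ has atoms at most $2e^{l_0}2^{-k}\le2^{l-k}$. For small $c_*$ and large $p_*$, we have $l\le c_0\sqrt k$, so Lemma~\ref{lem:BHM} applies. For every $y$, the conditional law of $(\mathcal M,z_{\mathcal M})$ is therefore within $0.01+2q(y)$ of that of $(\mathcal M,w)$. It follows that
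\begin{equation}\label{eq:TV}
d_{\rm TV}\big\{(Y,\mathcal M,z_{\mathcal M}),\ (Y,\mathcal M,w)\big\}\le0.03.
\end{equation}

Finally, consider the hypotheses
\[
H(\mathcal M,w)=\{\pi:\ \pi_{(i,s)}=\pi_{(j,\,w_{ij}s)}\ \text{ for all }\{i,j\}\in\mathcal M,\ s=\pm\}.
\]
We always have $\pi^z\in H(\mathcal M,z_{\mathcal M})$. For an independent $w$, each pair with $w_{ij}\ne z_iz_j$ contributes $64\rho^2/p^2$ to $\dist^2(\pi^z,H(\mathcal M,w))$. For large $p_*$, there are at least $k/16$ such pairs with probability at least $0.99$. On that event, $p\dist^2(\pi^z,H(\mathcal M,w))\ge4\rho^2k/p\ge\rho^2$. The hypothesis has the same law in both experiments. Averaging the expression in \eqref{eq:risk} over it and using \eqref{eq:TV}, we find that the risk is at least $0.96$.
\end{proof}

\end{document}
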